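# Parallel Balanced Allocations: The Power of Going Back

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold algorithm places $m$ balls into $n$ bins in synchronous rounds. Unallocated balls send requests to bins that they cannot tell apart, and each bin accepts requests until its load reaches a threshold. Lenzen, Parter and Yogev conjectured that, with $O(1)$ requests per ball and round, maximal load $m/n+O(1)$ takes $\Omega(\min\{\log\log(m/n),n\})$ rounds.

We disprove this conjecture. It suffices that a ball goes back, once, to a bin that has rejected it. With one request per ball and round, and two kinds of bins whose thresholds are fixed in advance, four rounds give load $m/n+O(\log n)$ with high probability. Six rounds give load $\lceil m/n\rceil+1$ for $m\ge Cn\log^5 n$, where $C$ is a constant. For $m\ge n^{2+\varepsilon}$, a constant number of rounds gives the optimal load $\lceil m/n\rceil$.

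We also prove three lower bounds, for large $n$ and for algorithms that commit immediately and break ties at random. With one request per round, three rounds leave an excess load of $\Omega((m/n)^{1/8})$, so four is the least number of rounds for which the excess can be independent of $m$. If no ball contacts a bin twice, the conjecture is true. Finally, with one request per round and thresholds fixed in advance, load exactly $m/n$ takes $\Omega(n/\sqrt m)$ rounds, so the exponent $2$ above is optimal.

## 1 Introduction

Throwing $m\ge n\log n$ balls into $n$ bins at random overloads some bin by $\Theta(\sqrt{(m/n)\log n})$. We call the excess of the maximal load over $m/n$ the *gap*. This paper asks how quickly the gap can be removed when balls act in parallel and bins can only answer "accept" or "reject".

**Parallel Balls into Bins.** Sequentially, two random choices per ball reduce the gap to $O(\log\log n)$, both for $m=n$ [ABKU99] and for larger $m$ [BCSV06]. Adler et al. [ACMR98] introduced the parallel problem. For $m=n$, Lenzen and Wattenhofer [LW16] obtained constant load in $\log^* n+O(1)$ rounds with $O(n)$ messages, and showed that this is optimal when bins are anonymous.

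**Threshold Algorithms in the Heavily Loaded Case.** Lenzen, Parter and Yogev [LPY19] achieved gap $O(1)$ for all $m$ in $O(\log\log(m/n)+\log^* n)$ rounds. The main phase of their algorithm is a *threshold algorithm*: unallocated balls send requests, and every bin accepts them up to a threshold. The *degree* of such an algorithm is the number of requests a ball may send per round.

They proved that $\Omega(\log\log(m/n))$ rounds are necessary at constant degree if all requests go to independent, uniformly random bins, unless $n$ is extremely small compared to $m$. Their bound allows different bins to use different thresholds. They conjectured that $\Omega(\min\{\log\log(m/n),n\})$ rounds are necessary however the balls choose their bins, since an unallocated ball sees only rejections and learns little from them.

**Our Results.** The conjecture is false. Throughout, $n$ is sufficiently large, $m\ge n$, and $C$ is a sufficiently large constant. The model is defined in Section 3.

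**Theorem 1.** *There are threshold algorithms of degree one, with thresholds fixed in advance, that w.h.p. allocate all balls with maximal load at most*

- *(a) $m/n+O(\log n)$ in $4$ rounds;*
- *(b) $\lceil m/n\rceil+1$ in $6$ rounds, if $m\ge Cn\log^5n$;*
- *(c) $\lceil m/n\rceil$ in $4$ rounds if $m\ge Cn^3\log n$, and in $\lceil\log_2(1/\varepsilon)\rceil+6$ rounds if $m\ge n^{2+\varepsilon}$ for a constant $\varepsilon\in(0,1]$.*

Every request goes to a uniformly random bin, except that the last round repeats the request of round 2. No threshold exceeds the stated load. The four-round algorithm in (c) even tolerates the adversarial tie-breaking of [LPY19]. For $m=n^4$, it finds a perfect allocation in four rounds where $\Omega(\log\log n)$ were conjectured to be necessary.

The next three theorems show how far Theorem 1 can be improved. They assume that an accepted ball commits at once and that bins break ties at random. (The family in [LPY19] also permits delayed commitment, which our algorithms do not use.)

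The most involved result concerns three rounds. It allows thresholds to depend on all earlier communication in the system.

**Theorem 2.** *If a three-round threshold algorithm of degree one allocates all balls with load at most $m/n+g$ with probability at least $1/2$, where $g\ge1$, then $g=\Omega((m/n)^{1/8})$.*

The approach of [LPY19] matches this up to logarithmic factors. It is therefore essentially optimal for three rounds, while a fourth round removes the dependence on $m$ altogether. Next, the conjecture holds when going back is forbidden.

**Theorem 3.** *Let $d$ be a constant, $r\le n/(2d)$, and $1\le g\le 10^{-8}(m/n)^{2^{-r}}$. Consider a threshold algorithm of degree $d$, with thresholds at most $m/n+g$, in which no ball contacts a bin twice. With probability $1-e^{-\Omega(n)}$, some ball is unallocated after $r$ rounds.*

For constant $g$, this is the conjectured bound $\Omega(\min\{\log\log(m/n),n\})$. The last lower bound shows that Theorem 1(c) cannot be extended below $m=n^2$.

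**Theorem 4.** *Let $n$ divide $m$. An $r$-round threshold algorithm of degree one, with thresholds fixed in advance, allocates exactly $m/n$ balls to every bin with probability at most $r/n+2mr^2/n^2$.*

Thus, for these algorithms, perfect allocation takes $O(1)$ rounds at $m=n^{2+\varepsilon}$ and $\Omega(n^{\varepsilon/2})$ rounds at $m=n^{2-\varepsilon}$.

**Symmetric Algorithms.** In Theorem 1, a few bins are assigned a special role, although the balls do not know which. The bins can also choose their roles themselves.

**Theorem 5.** *For $m\ge Cn\log^5 n$, there is a threshold algorithm of degree one that w.h.p. allocates all balls with load at most $\lceil m/n\rceil+1$ in $O(1)$ rounds, in which all bins run the same code and each sees only its own requests.*

**Additional Related Work.** The constant-round algorithms of [LW16, LPY19] have coordinating bins direct balls to other bins, so they are not threshold algorithms. In Stemann's collision protocol [Ste96], a ball stays in contact with the same bins over several rounds; for $m>n$ it gives load $O(m/n)$. Bertrand and Lenzen [BL14] analyze algorithms with random requests and common, increasing thresholds. Sequential accept/reject processes are studied under the name *thinning* [FG18, FGL21]. Bender et al. [BKSS26] use a recurrence like that of [LPY19] to obtain $O(\log\log(m/n))$ recourse in history-independent load balancing.

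Our leveling rounds are those of [LPY19]. Setting aside a small flexible part to correct a final error is reminiscent of the absorbing method [RRS06] and of partial resource pooling [TX12]. The one-ball coupling in Section 4.3 is of a standard kind; compare [BKSS26, Fact 3.2].

### 1.1 Our Approach in a Nutshell

**The Algorithm.** Write $\mu=m/n$. Sending $x$ balls per bin to random bins creates fluctuations of order $\sqrt x$. Repeatedly taking square roots is what costs $\log\log\mu$ rounds.

We designate a small fraction $\rho$ of the bins as *buffers*. In one round, the buffers reject all requests and the other bins accept all of them. Every rejected ball now knows a buffer. These balls are used to fill the other bins exactly, and those left over go back to their buffers. All fluctuation is then confined to the buffers.

To absorb it, we leave each buffer short by about $\sqrt{\mu\log n}$ balls. This raises the load of the other bins by only $\rho\sqrt{\mu\log n}$. For the filling step, $\rho\approx\sqrt{(\log n)/\mu}$ suffices, which gives gap $O(\log n)$.

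**The Lower Bounds.** With three rounds and a small gap, few balls can try a new bin in the last round, so many must go back to their first bin. Our algorithm confines such returns to a few bins. We show that three rounds are too few to arrange this: the returns create fluctuations in a constant fraction of all bins.

For perfect allocation, we delete one ball and observe that some other ball must connect two bins that were determined without it. The probability of this is of order $m/n^2$.

## 2 Preliminaries

An event holds *with high probability* (w.h.p.) if it has probability at least $1-n^{-c}$, for an arbitrary fixed $c\ge1$. We write $x\pm y$ for a value in $[x-y,x+y]$, and set
$$\mu=\frac mn,\qquad \lambda=3(c+2)\ln n,\qquad \sigma_i=\lambda\left(\frac\mu\lambda\right)^{2^{-i}}.$$
Thus $\sigma_0=\mu$ and $\sigma_{i+1}=\sqrt{\lambda\sigma_i}$.

**Lemma 1 (Chernoff bound).** *Let $X$ be a sum of independent 0-1 variables and let $z\ge\max\{\mathbf E X,\lambda\}$. Then $X=\mathbf EX\pm\sqrt{\lambda z}$ with probability at least $1-2n^{-c-2}$.*

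Each of our algorithms needs $O(n)$ applications of this bound, so all of them hold together w.h.p.

**Leveling.** Let $\mu\ge\lambda$. Suppose all balls contact random bins and all bins use threshold $\lfloor\mu-\sigma_1\rfloor$. W.h.p. every bin reaches its threshold. What remains is a new instance with between $\sigma_1$ and $\sigma_1+1$ balls per bin. Two such rounds and one round without a threshold give gap $O(\mu^{1/8}\log^{7/8}n)$, which nearly matches Theorem 2.

The lower bounds rely on two anti-concentration facts.

**Lemma 2.** *Let $X$ be hypergeometric, or a sum of independent 0-1 variables, with variance $s^2>0$. Then $\Pr[X=i]\le1/s$ for all $i$.*

*Proof.* A hypergeometric variable is distributed as a sum of independent 0-1 variables [VM82]. For such a sum and $|t|\le\pi$,
$$|\mathbf Ee^{\mathrm itX}|\le e^{-2s^2\sin^2(t/2)}\le e^{-2s^2t^2/\pi^2}.$$
Fourier inversion gives $\Pr[X=i]\le\sqrt{\pi/8}/s$. ∎

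**Lemma 3.** *Place $M\ge1$ balls independently, each uniformly in its own set of at least $n/2$ bins. Let $X$ be the load vector and fix $q\in\mathbb R^n$.*

- *(a) For $h\ge1$, $\Pr[\|X-q\|_1\le hn]=O(h/\sqrt{M/n})$.*
- *(b) If $M\ge64n$, then $\mathbf E\|X-q\|_1\ge\sqrt{Mn}/96$.*

*Proof.* Every bin has expected load at most $2M/n$, so at least $n/3$ bins have expected load at least $M/(2n)$. These have variance at least $s^2:=M/(4n)$.

If $\|X-q\|_1\le hn$, then at least half of them satisfy $|X_v-q_v|\le6h$. Each does so with probability at most $(12h+1)/s$, and Markov's inequality gives (a). For $s\ge4$, each satisfies $|X_v-q_v|\ge s/8$ with probability at least $1/2$, which gives (b). ∎

We also use McDiarmid's inequality [McD89]. If changing one of $M$ independent inputs changes $f$ by at most $\Delta$, then $\Pr[f\le\mathbf Ef-t]\le e^{-2t^2/(M\Delta^2)}$.

## 3 The Constant-Round Algorithm

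**The Model.** All participants know $m$ and $n$. An unallocated ball has seen only rejections, so it may as well choose all its requests in advance. In an $r$-round algorithm of degree one, each ball independently draws an *itinerary* $(b_1,\dots,b_r)\in([n]\cup\{\bot\})^r$ from a common distribution. Since balls cannot tell bins apart, this distribution is invariant under permutations of the bins. Round $t$ has three steps.

1. Each bin sets a threshold $T$. It may depend on the bin's identity, on all requests and replies of earlier rounds, and on independent randomness.
2. Each unallocated ball with $b_t\ne\bot$ sends a request to $b_t$.
3. A bin of load $\ell$ accepts as many requests as possible, up to $\max\{T-\ell,0\}$. It prefers requests of higher priority, where priorities are independent and uniform in $[0,1]$. Accepted balls are allocated for good.

Thresholds are *fixed in advance* if they do not depend on requests or replies. At degree $d$, each entry of an itinerary lists up to $d$ bins. A ball accepted by several bins commits to one and releases the others at the end of the round.

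**High-Level Description.** The algorithm has three parameters: a set of $k\ge1$ buffers, a constant number $j\ge0$ of leveling rounds, and an integer target load $L$. The other bins are *regular*. A bin is *open* if its threshold is $L$ and *closed* if it is $0$.

The first round gives the buffers a head start, so that the regular bins later have room to spare. The second round creates the balls that know a buffer. The optional leveling rounds reduce the fluctuation that these balls must correct. The last two rounds correct it.

Let $\rho=k/n$ and $a=\rho\mu$. The bins use an estimate $\tilde a\in[a,2a]$; outside Section 5 we take $\tilde a=a$. Set
$$T_i=\lfloor\mu-\tilde a-2\sigma_i\rfloor,\qquad(\alpha,\beta)=\begin{cases}(1/2,\,1)&\text{if }j=0,\\(3/4,\,3/4)&\text{if }j\ge1.\end{cases}$$

**The Algorithm $\mathcal A_{return}$.** Each ball is *early* with probability $\beta$ and *late* otherwise. Only unallocated balls send requests, and "random" means independent and uniform over all $n$ bins.

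| Round | Requests | Regular bins | Buffers |
|---|---|---|---|
| Deposit | each ball with probability $\alpha$, to a random bin | closed | open |
| Reserve | each early ball, to a random bin, its *anchor* | open | closed |
| Level $i=1,\dots,j$ | each late ball, to a random bin | threshold $T_i$ | closed |
| Flush (if $j\ge1$) | each late ball, to a random bin | open | open |
| Fill | each early ball, to a random bin | open | closed |
| Return | each early ball, to its anchor | open | open |

This takes $4$ rounds if $j=0$ and $j+5$ rounds otherwise. No load ever exceeds $L$.

**Theorem 6.** *Suppose that $\mu\ge\lambda$,*
$$10^4\sigma_{j+1}\le a\le\mu/100,\qquad \mu\le L\le\mu+a/100,$$
*and that $L\ge\mu+6\rho\sigma_1$ if $k\ge2$. Then $\mathcal A_{return}$ allocates all balls w.h.p.*

*Proof.* The assumptions give $\lambda\le\sigma_{i+1}\le\sigma_i$, $\rho\le1/100$ and $a\ge10^4\lambda$. Hence $\sigma_1\le\mu/1000$ and $\sqrt{2\lambda a}\le0.02a$. We assume that all applications of Lemma 1 succeed.

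Call a ball *deposited* if it contacts a buffer in the first round. Call it *waiting* if it is early, is not deposited, and has a buffer as its anchor. Let $W$ count the waiting balls, and let $F$ count the deposited and waiting balls together.

**Claim 1.** *In the first two rounds, open bins accept all requests. Moreover, $0.73a\le W/n\le1.01a$ and $F/n=(1.5\pm0.02)a$.*

*Proof.* A buffer receives $\alpha\mu\pm\sigma_1\le L$ requests in the first round. A regular bin receives $(1-\alpha\rho)\beta\mu\pm\sigma_1$ in the second. For $j=0$ this is $\mu-a/2\pm\sigma_1\le L$. For $j\ge1$ it is at most $3\mu/4+\sigma_1\le T_1\le L$.

The variables $W$ and $F$ are binomial with means $(1-\alpha\rho)\beta an$ and $(3/2-\alpha\beta\rho)an$. Each deviates from its mean by at most $\sqrt{2\lambda an}\le an/100$. ∎

**Claim 2.** *Before the Fill round, exactly the waiting balls are unallocated. Every regular bin has load $\mu-a/2\pm a/10$, and the loads of any two buffers differ by at most $4\sigma_1$.*

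*Proof.* For $j=0$, this follows from the proof of Claim 1. Let $j\ge1$. We show by induction that every regular bin has load exactly $T_i$ after Level $i$.

Every ball that is not deposited sends exactly one request during the Reserve round and Level 1. In these two rounds, a regular bin thus receives at least $\mu-\alpha a-\sigma_1\ge T_1$ requests. Its load after the Reserve round is at most $T_1$. This proves the case $i=1$.

Suppose the statement holds for $i$, and let $x_i=\mu-T_i\le2a+3\sigma_i\le0.023\mu$. The number of unallocated late balls is $M_i=m-F-(n-k)T_i$, so
$$\frac{M_i}n=x_i-\rho x_i+a-\frac Fn=x_i-\frac a2\pm0.05a.$$
In particular, $M_i/n\le x_i$. In the next round, the number of requests at each bin deviates from $M_i/n$ by at most $\sqrt{\lambda x_i}\le0.02a+2\sigma_{i+1}$. The load of a regular bin plus its number of requests is therefore
$$\mu-a/2\pm(0.07a+2\sigma_{i+1}).$$

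If $i<j$, this is at least $T_{i+1}\ge T_i$, which completes the induction step. If $i=j$, it is $\mu-a/2\pm a/10\le L$, so regular bins accept all requests of the Flush round. So do the buffers, whose loads become $\alpha\mu+M_j/n\pm2\sigma_1\le L$. ∎

**Claim 3.** *The last two rounds allocate all waiting balls.*

*Proof.* In the Fill round, a regular bin has room for at most $0.61a$ balls. It receives at least $W/n-\sqrt{2\lambda a}\ge0.71a$ requests, so it reaches load exactly $L$.

All remaining balls then go back to buffers. By counting all balls, the average over the buffers of load plus requests is
$$\frac{m-(n-k)L}{k}=L-\frac{L-\mu}{\rho}.\tag{1}$$
If $k=1$, this is at most $L$ and we are done.

Let $k\ge2$. A closed bin rejects every request, so nothing before the last round depends on *which* buffer is the anchor of a waiting ball. Conditioned on everything else, these anchors are independent and uniform among the buffers. The expected number of requests at a buffer is at most $W/k\le1.01\mu$, so the actual number deviates from it by at most $2\sigma_1$. By Claim 2, load plus requests exceeds the average (1) by at most $6\sigma_1$ at every buffer. This is at most $L$ by assumption. ∎

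This proves Theorem 6. ∎

*Proof of Theorem 1.* If $\mu=O(\lambda)$, a single round of random requests gives (a). So let $\mu/\lambda$ exceed a large constant, and take $k=\lceil10^4n\sigma_{j+1}/\mu\rceil$. Set $L=\lceil\mu\rceil$ if $k=1$ and $L=\lceil\mu+6\rho\sigma_1\rceil$ otherwise. Since $L-\mu\le0.006a+1\le a/100$, Theorem 6 applies.

If $k\ge2$, then $\rho\le2\cdot10^4\sigma_{j+1}/\mu$, so $6\rho\sigma_1=O(\sigma_1\sigma_{j+1}/\mu)$. For $j=0$ this is $O(\lambda)$, proving (a). For $j=1$ it is $O(\lambda^{5/4}\mu^{-1/4})$, proving (b).

Finally, $k=1$ whenever $(\mu/\lambda)^{1-2^{-j-1}}\ge10^4n$. This holds for $j=0$ if $m\ge Cn^3\log n$. It holds for $j=\lceil\log_2(1/\varepsilon)\rceil+1$ if $\mu\ge n^{1+\varepsilon}$, because $(1+\varepsilon)(1-\varepsilon/4)\ge1+\varepsilon/2$. This proves (c). ∎

**A Note on Tie-Breaking.** The proof works for any priorities chosen independently of the itineraries. For $k=1$ and $j=0$, ties arise only in the Fill round, and it does not matter how they are broken. This case therefore works even if an adversary chooses the priorities after seeing all random choices.

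## 4 Lower Bounds for Threshold Algorithms

### 4.1 Three Rounds

We prove Theorem 2. Fix a sufficiently small constant $\varepsilon>0$, and suppose that $n\ge1/\varepsilon$ and $1\le g\le\varepsilon^4\mu^{1/8}$. In particular, $\mu\ge\varepsilon^{-32}$. Let $S$ be the event that all balls are allocated with load at most $\mu+g$. It suffices to show $\Pr[S]=O(\varepsilon)$, where hidden constants do not depend on $\varepsilon$.

By invariance, the itinerary of ball $u$ can be generated from two independent parts. The *pattern* says which entries are $\bot$ and which are equal. A uniformly random triple $(A_u,B_u,C_u)$ of distinct bins supplies the new bins, in this order. We call $A_u$ the *home* of $u$.

A *traveler* is a ball that is rejected in round 1 and contacts $B_u$ in round 2. A traveler is a *returner* if it contacts its home again in round 3, and a *leaver* otherwise. We use the following counts.

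- There are $z$ travelers, of which $z_v$ have home $v$, and there are $R$ returners.
- There are $\mathrm{out}_v$ leavers with $A_u=v$ and $\mathrm{in}_v$ leavers with $B_u=v$.
- In round 3, $Q$ balls contact a bin that is new to them.
- There are $Y_v$ balls whose last request goes to $v$.

On $S$, the vector $Y$ is the final load vector, so $\|Y-\mu\mathbf 1\|_1\le2gn$.

Call a bin $v$ *exposed* if:

- (E1) $|Y_v-\mu|\le200g$;
- (E2) $\mathrm{out}_v\cdot R/z\ge\varepsilon\mu^{1/4}/2$;
- (E3) no bin lies in $\{B_u,C_u\}$ for more than $z_v/4$ travelers $u$ with home $v$;
- (E4) $v\in\{B_u,C_u\}$ for at most $R/2$ returners $u$.

We first show that success forces many bins to be exposed. We then show that this is unlikely, because (E2) makes $Y_v$ fluctuate too much for (E1).

**Claim 4.** *With probability at least $\Pr[S]-O(\varepsilon)$, at least $n/4$ bins are exposed.*

*Proof.* Assume that $S$ occurs. We discard a constant number of events of probability $O(\varepsilon)$.

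*Few balls try a new bin in round 3.* Given the patterns and the first two rounds, $Y$ is a fixed vector plus $Q$ independently placed balls. By Lemma 3(a), the probability that $S$ occurs and $Q>\varepsilon^6\mu^{1/4}n$ is $O(g/(\varepsilon^3\mu^{1/8}))=O(\varepsilon)$. So we may assume $Q\le\varepsilon^6\mu^{1/4}n$.

*Many bins lose balls.* Let $N_v$ be the number of balls with home $v$. By the Berry–Esseen theorem, $\Pr[N_v\ge\mu+\sqrt\mu/10]\ge0.45$. These events are negatively correlated [DR98]. By Chebyshev's inequality, at least $0.4n$ of them occur, except with probability $O(1/n)$.

Let $Y'_v=N_v-\mathrm{out}_v+\mathrm{in}_v$. This counts leavers at $B_u$ and all other balls at home, so it differs from $Y$ in the position of at most $Q$ balls. Hence $\|Y'-\mu\mathbf 1\|_1\le4\mu^{1/4}n$, and all but $0.01n$ bins have $Y'_v\le\mu+400\mu^{1/4}\le\mu+\sqrt\mu/20$. At least $0.39n$ bins therefore satisfy
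$$\mathrm{out}_v\ge\mathrm{in}_v+\sqrt\mu/20.\tag{2}$$
In particular, $z\ge\sqrt\mu\,n/100$.

*Many balls return.* Let $Y''$ count all travelers at $B_u$ and all other balls at home. Given the patterns, the homes and round 1, this is a fixed vector plus $z$ independently placed balls. If $R<\varepsilon\mu^{1/4}n$, then
$$\|Y''-\mu\mathbf 1\|_1\le2gn+2Q+2R\le6\varepsilon\mu^{1/4}n.$$
For $z\ge\sqrt\mu\,n/100$, this has probability $O(\varepsilon)$ by Lemma 3(a). So we may assume $R\ge\varepsilon\mu^{1/4}n$.

*Condition (E2).* If $R\ge z/100$, then (2) implies (E2). To treat the other case, condition again on the patterns, the homes and round 1. All but at most $20$ bins expect $(z-z_v)/(n-1)\ge0.95z/n$ travelers in round 2. By Chebyshev's inequality, each of these receives fewer than $0.9z/n$ with probability $O(n/z)=O(\mu^{-1/2})$. By Markov's inequality, we may assume that all but $0.01n$ bins receive at least $0.9z/n$ travelers.

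If $R<z/100$, at most $0.025n$ bins receive more than $0.4z/n$ balls that become returners. All but $0.035n$ bins then have $\mathrm{in}_v\ge z/(2n)$. For these bins, (2) gives $\mathrm{out}_v\cdot R/z\ge R/(2n)$, which implies (E2).

*The other conditions.* Fix a bin $v$ with $z_v\ge\sqrt\mu/20$. The probability that a given bin witnesses a violation of (E3) for $v$ is at most
$$2^{z_v}\left(\frac2{n-1}\right)^{z_v/4}\le n^{-3}.$$
So we may assume (E3) for all bins satisfying (2). Condition (E1) fails for at most $0.01n$ bins, and (E4) fails for at most $4$. This leaves at least $0.345n-4\ge n/4$ exposed bins. ∎

We would like to permute the later choices of the travelers while keeping their homes fixed. This is not possible for all travelers, because $B_u$ and $C_u$ must differ from $A_u$. We therefore restrict to a subset.

For $H\subseteq[n]$, let $U$ be the set of travelers with $A_u\in H$ and $B_u,C_u\notin H$. Let $w=|U|$, and let $\phi$ be the fraction of returners in $U$. Suppose $w_v$ members of $U$ have home $v$, and $y_v$ of these are returners. Define
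$$\Psi_v=(w_v-y_v)\left(\phi+\frac{y_v}{w_v}\right),$$
with $\Psi_v=0$ if $w_v=0$. Call $v$ a *witness* if it satisfies (E1) and $\Psi_v\ge\varepsilon^2\mu^{1/4}$.

**Claim 5.** *For every fixed $H$, the expected number of witnesses is $O(\varepsilon n)$.*

*Proof.* Condition on the randomness of the thresholds, on round 1, on the set $U$, and on all choices and priorities of balls outside $U$. This fixes the thresholds of round 2.

For $u\in U$, let $\omega_u$ consist of its pattern, $B_u$, $C_u$ and its priority in round 2. The $\omega_u$ are independent and identically distributed: the pair $(B_u,C_u)$ is uniform among pairs of distinct bins outside $H$, whatever the home in $H$ is.

Now condition also on the unordered collection of the $\omega_u$. This determines which of them are accepted in round 2. For each of them, it thus determines whether its owner is a returner and, if not, where the owner's last request goes. The assignment of the $\omega_u$ to the balls of $U$ remains uniformly random.

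Consequently, $\phi$ and $Y_v-y_v$ are fixed, and the returners form a uniformly random subset of $U$ of size $\phi w$. So $y_v$ is hypergeometric with mean $\phi w_v$.

At most one bin has $w_v>w/2$. Consider any other bin with $w_v>0$, and let $V=w_v\phi(1-\phi)$. Concavity gives $\mathbf E\Psi_v\le2V$. Also,
$$\operatorname{Var}y_v=V\,\frac{w-w_v}{w-1}\ge\frac V2.$$
If $V\le\varepsilon^3\mu^{1/4}$, then $\Psi_v\ge\varepsilon^2\mu^{1/4}$ has probability at most $2\varepsilon$, by Markov's inequality. Otherwise, by Lemma 2, (E1) has probability $O(g/\sqrt V)=O(\varepsilon)$. ∎

**Claim 6.** *Fix an execution and an exposed bin $v$. If $H$ is a uniformly random subset of $[n]$, then $v$ is a witness with probability at least $2^{-7}$.*

*Proof.* Consider pairs $(u,u')$ in which $u$ is a leaver with home $v$ and $u'$ is a returner. Call such a pair *compatible* if $\{A_u,A_{u'}\}$ is disjoint from $\{B_u,C_u,B_{u'},C_{u'}\}$. Both balls of a compatible pair lie in $U$ with probability at least $2^{-6}$. Hence, for any fixed set of compatible pairs, with probability at least $2^{-7}$ at least a $2^{-7}$ fraction of them lie in $U$.

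Suppose first that $\mathrm{out}_v\le z_v/2$. Take the pairs in which $u'$ also has home $v$. All are compatible, and there are at least $\mathrm{out}_v z_v/2$ of them. Exactly $(w_v-y_v)y_v\le z_v\Psi_v$ of them lie in $U$. So with probability at least $2^{-7}$ we have $\Psi_v\ge2^{-8}\mathrm{out}_v$.

Suppose now that $\mathrm{out}_v>z_v/2$, and take all compatible pairs. By (E4), at least $R/2$ returners $u'$ have $v\notin\{B_{u'},C_{u'}\}$. By (E3), each is compatible with at least $\mathrm{out}_v-z_v/4\ge\mathrm{out}_v/2$ leavers. This gives at least $\mathrm{out}_vR/4$ pairs, of which at most $(w_v-y_v)\phi w\le z\Psi_v$ lie in $U$. So with probability at least $2^{-7}$ we have $\Psi_v\ge2^{-9}\mathrm{out}_vR/z$.

In both cases, (E2) and $R\le z$ give $\Psi_v\ge2^{-10}\varepsilon\mu^{1/4}\ge\varepsilon^2\mu^{1/4}$. ∎

*Proof of Theorem 2.* Choose $H$ uniformly at random, independently of the execution. By Claims 4 and 6, the expected number of witnesses is at least $2^{-9}n(\Pr[S]-O(\varepsilon))$. By Claim 5, it is $O(\varepsilon n)$. Hence $\Pr[S]=O(\varepsilon)$. ∎

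### 4.2 Algorithms That Never Go Back

The proof of Theorem 3 uses the square-root recurrence of [LPY19]. For degree above one, we must also account for the room wasted by balls that are accepted several times.

**Lemma 4.** *In the setting of Theorem 3, suppose that one of the first $r$ rounds starts with $M=\nu n$ unallocated balls, where $\nu\ge(2000g)^2$. Conditioned on the past, at least $10^{-4}\sqrt\nu\,n$ balls remain after this round with probability $1-e^{-\Omega(n)}$.*

*Proof.* Condition also on the thresholds and on how many requests each ball sends. By invariance, each ball draws its bins without replacement from the at least $n/2$ bins that it has not yet contacted.

Let $q_v$ be the room at bin $v$. The bound on the thresholds gives $\sum_vq_v\le M+gn$. Let $M_2$ count the balls that send at least two requests, and let $M'$ count the balls that remain after the round.

Assign each ball to the next bin it would draw, even if it is idle in this round, and let $X_v$ be the number assigned to $v$. At least $(X_v-q_v)^+$ of them are not accepted by $v$. Each such ball either remains or sends a second request. By Lemma 3(b),
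$$\mathbf EM'+M_2\ \ge\ \mathbf E\sum_v(X_v-q_v)^+\ \ge\ \frac{\mathbf E\|X-q\|_1-gn}2\ \ge\ \frac{\sqrt\nu\,n}{192}-\frac{gn}2.\tag{3}$$

Now consider a ball with $d'\ge2$ requests, and fix the requests and priorities of all other balls. Whether one of its requests is accepted depends only on the bin and the priority of that request. If its bins were drawn with replacement, this rule would accept exactly one request with probability $d'p(1-p)^{d'-1}\le1/2$, for some $p\in[0,1]$. Drawing without replacement changes the probability by at most $d^2/n\le1/4$. So, in expectation, at least $M_2/4$ balls are accepted either never or several times.

Exactly $M'$ balls are never accepted. At most $M+gn$ acceptances are issued, and $M-M'$ balls receive at least one, so at most $M'+gn$ balls receive several. Therefore $M_2\le8\,\mathbf EM'+4gn$. With (3), this gives $\mathbf EM'\ge\sqrt\nu\,n/4000$.

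Changing the requests and priorities of one ball changes $M'$ by at most $2d+1$. McDiarmid's inequality completes the proof. ∎

*Proof of Theorem 3.* By induction, at least $10^{-8}\mu^{2^{-t}}n$ balls remain after round $t\le r$, except with probability $te^{-\Omega(n)}$. Lemma 4 applies in each step, because $10^{-8}\mu^{2^{-(r-1)}}\ge10^8g^2$. ∎

### 4.3 Perfect Allocations

Consider an algorithm of degree one with thresholds fixed in advance. Fix the thresholds and the priority of every ball in every round. For a set $U$ of balls, let $\mathcal E(U)$ be the execution in which only the balls of $U$ take part.

**Lemma 5.** *Let $u\notin U$. Initially and after every round, one of the following holds.*

1. *$\mathcal E(U+u)$ and $\mathcal E(U)$ have the same loads, and $\mathcal E(U+u)$ has the same unallocated balls as $\mathcal E(U)$ plus one more.*
2. *They have the same unallocated balls and the same loads, except that one bin holds one more ball in $\mathcal E(U+u)$.*

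*Proof.* Initially, case 1 holds. In case 1, the additional ball may be idle, be rejected, or displace another request; each preserves case 1. Otherwise it is accepted in addition to the others, which gives case 2.

In case 2, the fuller bin either accepts the same requests in both executions, preserving case 2, or accepts all but one of them, giving case 1. ∎

In each round, at most one bin thus has a different initial load or a different set of requests in the two executions. We call it the *critical bin* of that round.

*Proof of Theorem 4.* Let $\mathcal B$ be the set of all balls and fix $u\in\mathcal B$. Suppose that $\mathcal E(\mathcal B)$ ends with load $\mu$ everywhere. By Lemma 5, $\mathcal E(\mathcal B-u)$ allocates all its balls and leaves a single bin $h$ with load $\mu-1$. Some ball $y$ ends in $h$ in $\mathcal E(\mathcal B)$ but not in $\mathcal E(\mathcal B-u)$.

If $y=u$, the itinerary of $u$ contains a bin determined by the other balls. This has probability at most $r/n$.

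Suppose $y\ne u$. In $\mathcal E(\mathcal B-u)$, ball $y$ is accepted by a bin $v\ne h$ in some round $t$. By Lemma 5, it is also unallocated at the start of round $t$ in $\mathcal E(\mathcal B)$. There it is rejected by $v$, and it contacts $h$ in some round $s>t$. So $v$ is the critical bin of round $t$ for these two executions.

In both executions, all earlier requests of $y$ were rejected, and deleting a rejected request changes no other reply. Hence $v$ is also the critical bin of round $t$ for $\mathcal E(\mathcal B-y)$ and $\mathcal E(\mathcal B-u-y)$. Moreover, by Lemma 5, $\mathcal E(\mathcal B-u-y)$ ends with at most two bins of load below $\mu$, and $h$ is one of them.

For given $y$ and $t<s$, the other balls therefore determine at most two pairs $(v,h)$ of distinct bins, and the itinerary of $y$ must have $(b_t,b_s)$ equal to one of them. By invariance, this has probability at most $2/(n(n-1))$. A union bound over $y$, $t$ and $s$ bounds the success probability by
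$$\frac rn+m\binom r2\frac2{n(n-1)}\le\frac rn+\frac{2mr^2}{n^2}.\qquad∎$$

## 5 A Symmetric Algorithm

*Proof of Theorem 5.* Let $D$ be a sufficiently large constant. We distinguish three ranges of $\mu$.

**Case 1: $\mu\le n^{3/2}$.** Each bin becomes a buffer independently with probability
$$p=\max\{2\cdot10^4\sigma_2/\mu,\ 16\lambda/n\}.$$
W.h.p., $k=(1\pm1/4)pn$. Then $\tilde a=5p\mu/4$ lies in $[a,2a]$, and $10^4\sigma_2\le a\le\mu/100$. Moreover,
$$6\rho\sigma_1=O\big(\lambda^{5/4}\mu^{-1/4}+\lambda^{3/2}n^{-1/4}\big),$$
which is at most $1$ for large $C$ and $n$. Theorem 6 applies with $j=1$ and $L=\lceil\mu\rceil+1$.

**Case 2: $n^{3/2}<\mu\le n^D$.** A constant number of the leveling rounds from Section 2 leaves all bins equally loaded, with between $n^{3/4}$ and $n^{3/2}$ unallocated balls per bin. Apply Case 1, adding the common load to all thresholds.

**Case 3: $\mu>n^D$.** The bins elect a single buffer, communicating through the number of balls they reject.

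Let $t=\lceil\lambda\rceil$. Each bin $v$ draws $\eta_v\in\{0,1\}^t$, whose entries are independently $1$ with probability $1/n$. Let $N=\sum_v\eta_v$. W.h.p. $\|N\|_1\le2t$. Each entry of $N$ equals $1$ with probability at least $1/e$, independently, so w.h.p. some entry does.

There are $\binom{3t}t\le8^t$ nonnegative integer vectors with $t$ entries summing to at most $2t$. For a random $w\in\{1,\dots,64^t\}^t$, two given such vectors have the same inner product with $w$ with probability at most $64^{-t}$. So some $w$ separates all of them. We fix it as part of the algorithm and set $\Gamma=\lceil3n\sigma_1\rceil$. Since $64^t=n^{O(1)}$, we have $\Gamma\langle w,\eta_v\rangle\le\mu/4$ for large $D$.

In the first two rounds, all unallocated balls contact random bins. In round 1, bin $v$ uses threshold $\lfloor\mu/2\rfloor-\Gamma\langle w,\eta_v\rangle$, which it reaches w.h.p. With $m'=m-n\lfloor\mu/2\rfloor$, the number of remaining balls is then
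$$M=m'+\Gamma\langle w,N\rangle.$$
In round 2, every bin receives $M/n\pm\sigma_1$ requests w.h.p. The possible values of $M/n$ are at least $3\sigma_1$ apart, so every bin learns $N$. All bins use threshold $\lfloor\mu/2\rfloor$ in this round. They all reach it, since each receives at least $\mu/4$ requests.

The unique bin that contributed to the first entry of $N$ equal to $1$ becomes the buffer. The four-round algorithm of Theorem 1(c), with thresholds raised by $\lfloor\mu/2\rfloor$, then allocates the remaining $m'\ge m/2$ balls with total load at most $\lceil\mu\rceil$. ∎

## 6 Conclusion

The $\log\log(m/n)$ barrier for threshold algorithms holds when balls never contact a bin twice, and one repeated request breaks it. At degree one, four is the least number of rounds that makes the gap independent of $m$. If the thresholds are also fixed in advance, constant-round perfect allocation becomes possible at $m=n^{2+o(1)}$.

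We do not know whether four or five rounds can give constant gap throughout the range of Theorem 1(b), or whether adaptive thresholds can beat the bound of Theorem 4. Our algorithms also rely on different bins using different thresholds. The conjecture of [LPY19] may still hold when all bins must use the same threshold in each round.
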